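\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm, bm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\sld}{\mathrm{sld}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{On the Vanishing Capacity Loss of Square-Law Detection of Time-Limited Signals in Power-Law Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-law detection of time-limited signals is studied in the truncated-Fourier-series model of Tasbihi and Kschischang. Their capacity gap of one bit per dimension is reduced to zero for additive, stationary, circularly symmetric Gaussian noise whose spectral density is comparable to $(1+|f|)^{-\gamma}$, $\gamma>1$. In such noise, square-law and coherent detection give the same mutual information per dimension for every input of finite mean energy. For general channels, the constant of one bit is shown to be unimprovable.
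\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{} coherent detector reports a complex-valued waveform, whereas a square-law detector reports only its squared magnitude. Square-law detection (SLD) of an optical field takes just one photodiode, so it is natural to ask how much information this simpler receiver gives up.

The ambiguity left by SLD has long been understood. Polynomials with the same magnitude on the unit circle differ by a constant phase and by the reflection of some of their zeros in the circle~\cite{walther}. By counting the reflections, Mecozzi and Shtaif~\cite{mecozzi} showed that SLD of bandlimited signals loses at most one bit per complex dimension. Tasbihi and Kschischang~\cite{tk} extended the count to time-limited signals, represented by truncated Fourier series, and arrived at
\begin{equation}
C_\coh-1\leq C_\sld\leq C_\coh
\label{eq:old}
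\end{equation}
for the capacities per dimension of the two receivers. Later work has mainly concerned signalling and receiver design, {\it e.g.,} \cite{tukey,plabst1,plabst2}. In~\cite{plabst2}, simulated rates come within $0.26$ bit of the real-alphabet coherent capacity of a bandlimited link, and one bit is quoted as the best known theoretical gap. The ambiguity can also be avoided by restricting the signals to be of minimum phase~\cite{kk}.

The purpose of this paper is to close the gap in (\ref{eq:old}) for a broad class of channels. We keep the definitions of~\cite{tk}, in which the Fourier series is truncated before it is squared and no noise is added after detection. Suppose that the channel adds stationary circularly symmetric Gaussian noise whose spectral density lies between two positive multiples of $(1+|f|)^{-\gamma}$, $\gamma>1$; every positive integrable rational spectrum is of this kind. We prove that the two receivers then obtain the same mutual information per dimension for \emph{every} input of finite mean energy. Hence
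\begin{equation}
C_\sld=C_\coh
\label{eq:new}
\end{equation}
under any further input constraint. The same holds if the noise is preceded by an arbitrary nonlinear or random system, provided that its output has finite mean energy and a bounded signal-to-noise ratio per dimension.

We also show that some hypothesis on the channel is needed. There is a channel with $C_\coh=1$ and $C_\sld=0$ in which the overall phase carries no information, so the constant in (\ref{eq:old}) cannot be lowered in general. There is also an additive Gaussian noise channel, with very smooth noise and binary signalling, for which $C_\coh>0$ and $C_\sld=0$.

Our starting point is the chain-rule argument of~\cite{mecozzi,tk}, but we bound the entropy of the reflections instead of their number. Reflecting one of two nearby zeros, and not the other, is a badly conditioned operation on the coefficients. Reflection is also algebraic, which limits how often it can be badly conditioned. It follows that nearby zeros are mostly reflected together. For a noisy time-limited signal with $n$ retained coefficients, all but $o(n)$ zeros fall into $o(n)$ groups of nearby zeros, so only $o(n)$ bits are lost.

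Sec.~\ref{sec:setup} describes the model. Sec.~\ref{sec:blaschke} uses Blaschke products to study reflections, and Sec.~\ref{sec:capacity} derives (\ref{eq:new}). The two lossy channels are constructed in Sec.~\ref{sec:loss}, and Sec.~\ref{sec:discussion} discusses the scope of the results.

We write $\mathbb{T}$ for the unit circle, $\mathbb{D}$ for the open unit disk, $\alpha^\ast$ for the conjugate of $\alpha$, and $\alpha^{-\ast}=1/\alpha^\ast$. The space $\mathbb{C}^{\leq N}[z]$ of polynomials $p(z)=\sum_{k=0}^Np_kz^k$ carries the inner product $\langle p,q\rangle=\sum_k p_kq_k^\ast$, and $Z_p$ is the zero set of $p$. Entropy and differential entropy are denoted by $H$ and $h$, and $\log$ has base $2$. Finally, $\eta(t)$ is the binary entropy of $\min(t,1/2)$; this function is concave and non-decreasing for $t\geq0$.

\section{Problem Setup}
\label{sec:setup}

The channel input $x$ and output $y$ are random elements of $\mathcal{L}^2[0,1)$, which contains the space $\mathcal{L}^4[0,1)$ used in~\cite{tk}. Their Fourier coefficients are $a_k$ and $b_k$, respectively. Let
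\[
y(t;m)\triangleq\sum_{k=-m}^{m}b_ke^{i2\pi kt},\qquad s(t;m)\triangleq|y(t;m)|^2,
\]
and truncate other waveforms in the same way as $y$. The coefficient vectors of $x(t;m)$, $y(t;m)$ and $s(t;m)$ are $\bm{x}_m$, $\bm{y}_m$ and $\bm{s}_m$. Throughout, $N=2m$ and $n=2m+1$, and $\bm{y}_m$ is identified with the polynomial $\sum_{k=0}^Nb_{k-m}z^k$.

As in~\cite{tk}, the two receivers are compared through
\[
I_m^\coh\triangleq\frac{I(\bm{x}_m;\bm{y}_m)}{n},\qquad
I_m^\sld\triangleq\frac{I(\bm{x}_m;\bm{s}_m)}{n}.
\]
So as not to assume convergence, we put $I(x;y)\triangleq\liminf_m I_m^\coh$ and $I(x;s)\triangleq\liminf_m I_m^\sld$. The capacities $C_\coh$ and $C_\sld$ are the suprema of these quantities over a common, arbitrary family of admissible input distributions.

The loss has two parts, one due to the overall phase and one due to reflections. Let $\phi_m$ be the argument of the last nonzero entry of $\bm{y}_m$, with $\phi_m=0$ if $\bm{y}_m=0$. Let $\Theta$ be uniform on $[-\pi,\pi)$ and independent of everything else, and define
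\[
\Pi_m\triangleq I(\Theta;\bm{x}_m,e^{i\Theta}\bm{y}_m).
\]
Let $\psi_m$ be obtained from $e^{i\Theta}\bm{y}_m$ as $\phi_m$ is from $\bm{y}_m$. Then $\psi_m$ is independent of $\bm{x}_m$ given $\bm{s}_m$, and $(\bm{s}_m,\psi_m)$ is a function of $e^{i\Theta}\bm{y}_m$. Thus
\[
I(\bm{x}_m;\bm{s}_m,\phi_m)=I(\bm{x}_m;\bm{s}_m,\psi_m,\Theta)
=I(\bm{x}_m;\bm{s}_m)+I(\bm{x}_m;\Theta\mid\bm{s}_m,\psi_m)\leq I(\bm{x}_m;\bm{s}_m)+\Pi_m,
\]
and the chain rule gives
\begin{equation}
I_m^\sld\leq I_m^\coh\leq I_m^\sld+\frac{\Pi_m+H(\bm{y}_m\mid\bm{s}_m,\phi_m)}{n}.
\label{eq:split}
\end{equation}
Given $(\bm{s}_m,\phi_m)$, at most $2^n$ values of $\bm{y}_m$ are possible~\cite[Theorem~4]{tk}. Hence
\begin{equation}
I_m^\coh\leq I_m^\sld+1+\Pi_m/n,
\label{eq:onebit}
\end{equation}
which yields (\ref{eq:old}) whenever $\Pi_m=o(m)$.

A condition on the phase is needed even for (\ref{eq:old}). In~\cite{tk}, the residual of a phase quantizer is neglected because its range shrinks, but a small range does not limit information. For instance, let $d_1,d_2,\ldots\in\{0,1\}$ list the signs of the real and imaginary parts of $a_0,a_1,a_{-1},\ldots$, and let $y$ be the constant waveform $\exp(i\sum_jd_j3^{-j})$. For independent equiprobable signs, $I(x;y)=2$ and $I(x;s)=0$. We will therefore verify that $\Pi_m=o(m)$ for our channels.

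Our main results concern a zero-mean Gaussian noise $w\in\mathcal{L}^2[0,1)$ that is circularly symmetric, meaning that $e^{i\theta}w$ has the same law for all $\theta$. Let $\Sigma_m$ be the covariance matrix of $\bm{w}_m$, and let $\lambda_m$ be its least eigenvalue. We call such a noise \emph{regular} if there are constants $v,A>0$ such that, for all $m$ and $t$,
\begin{align}
&\E|w(t;m)|^2\geq v,\label{eq:r1}\\
&0<\det\Sigma_m\leq(A\lambda_m)^n.\label{eq:r2}
\end{align}
For example, independent Fourier coefficients with variances $(1+|k|)^{-\gamma}$, $\gamma>1$, give a regular noise, because $j!\geq(j/e)^j$. Theorem~\ref{thm:stationary} will show that the stationary noises of Sec.~\ref{sec:introduction} are regular.

\section{On Blaschke Products and Reflections of Zeros}
\label{sec:blaschke}

The Blaschke factor of $\alpha\in\mathbb{D}$ is $B_\alpha(z)=(\alpha-z)/(1-\alpha^\ast z)$, and $|B_\alpha(\beta)|<1$ is the pseudo-hyperbolic distance between $\alpha$ and $\beta\in\mathbb{D}$. For disjoint finite sets $C,D\subset\mathbb{D}$, let
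\[
B_C\triangleq\prod_{c\in C}B_c,\qquad
\mathcal{E}(C,D)\triangleq\sum_{c\in C}\sum_{d\in D}\log\frac{1}{|B_c(d)|^2}.
\]
Every term of $\mathcal{E}(C,D)$ is positive, and the sum is large when $C$ and $D$ are intermingled.

For $\alpha\in\mathbb{C}$, let $\kappa_\alpha(z)=\sum_{k=0}^N(\alpha^\ast z)^k$, so that $f(\alpha)=\langle f,\kappa_\alpha\rangle$ for $f\in\mathbb{C}^{\leq N}[z]$. Let $G(C)$ be the Gram determinant of $(\kappa_c)_{c\in C}$, with $G(\emptyset)=1$. The first theorem says that intermingled sets give nearly dependent subspaces.

\begin{theorem}
\label{thm:gram}
If $C,D\subset\mathbb{D}$ are finite and disjoint, then $G(C\cup D)\leq2^{-\mathcal{E}(C,D)}G(C)G(D)$.
\end{theorem}

\begin{proof}
Let $\mathcal{H}^2$ be the Hardy space of power series with square-summable coefficients, and let $\mathsf{P}$ denote truncation to degree $N$. Then $\kappa_\alpha=\mathsf{P}k_\alpha$, where $k_\alpha(z)=1/(1-\alpha^\ast z)$. By Cauchy's determinant formula, the Gram determinant of $(k_c)_{c\in C}$ is
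\[
G_\infty(C)=\prod_{c\in C}\frac{1}{1-|c|^2}\prod_{\{c,c'\}}|B_c(c')|^2,
\]
where the last product is over unordered pairs of distinct points of $C$. Thus $G_\infty(C\cup D)=2^{-\mathcal{E}(C,D)}G_\infty(C)G_\infty(D)$. It suffices to show that $\tau\triangleq G/G_\infty$ satisfies $\tau(C\cup D)\leq\tau(C)\tau(D)$.

Let $\mathcal{K}_C$ be the span of $(k_c)_{c\in C}$. By a change of basis, $\tau(C)$ is the Gram determinant of $(\mathsf{P}e_j)$ for any orthonormal basis $(e_j)$ of $\mathcal{K}_C$. The space $\mathcal{K}_C$ is the orthogonal complement of $B_C\mathcal{H}^2$, and multiplication by $B_C$ is an isometry. This gives the standard orthogonal decomposition
\[
\mathcal{K}_{C\cup D}=\mathcal{K}_C\oplus B_C\mathcal{K}_D.
\]
Let $(f_j)$ be an orthonormal basis of $\mathcal{K}_D$. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Hence $\tau(C\cup D)$ is at most $\tau(C)$ times the Gram determinant of $(\mathsf{P}(B_Cf_j))$. Finally,
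\[
\|\mathsf{P}(B_Cf)\|=\|\mathsf{P}(B_C\mathsf{P}f)\|\leq\|\mathsf{P}f\|
\]
for all $f\in\mathcal{H}^2$; this is the classical energy-delay property of all-pass filters~\cite{oppenheim}. The Gram matrix of $(\mathsf{P}(B_Cf_j))$ is therefore dominated by that of $(\mathsf{P}f_j)$, whose determinant is $\tau(D)$.
\end{proof}

Let $\Omega$ be the set of polynomials $p$ of degree exactly $N$ such that $p(0)\neq0$ and the points $\alpha,\alpha^{-\ast}$, $\alpha\in Z_p$, form $2N$ distinct numbers. This set is open and has full measure in $\mathbb{C}^{\leq N}[z]\cong\mathbb{R}^{2n}$. Call $q\in\mathbb{C}^{\leq N}[z]$ a \emph{mate} of $p\in\Omega$ if $|q|=|p|$ on $\mathbb{T}$ and $q_Np_N^\ast>0$. The mates of $p$ are the $2^N$ polynomials
\[
p_D(z)\triangleq p_N\prod_{c\in Z_p\setminus D}(z-c)\prod_{d\in D}|d|\,(z-d^{-\ast}),\qquad D\subseteq Z_p,
\]
all of which lie in $\Omega$. This is the observation of~\cite{walther}: equal magnitudes give the identity $q(z)q(z^{-\ast})^\ast=p(z)p(z^{-\ast})^\ast$, so $q$ has exactly one zero from each pair $\{\alpha,\alpha^{-\ast}\}$.

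Simple zeros depend smoothly on the coefficients. Hence, for a mate $q$ of $p$, each polynomial near $p$ has exactly one mate near $q$, and this correspondence is a local diffeomorphism of $\mathbb{R}^{2n}$. Denote its real-linear differential at $p$ by $T_{p,q}$, so that $T_{q,p}=T_{p,q}^{-1}$.

For a real-linear map $T$ with singular values $\varsigma_j$, let
\[
\Lambda(T)\triangleq\prod_j\max(1,\varsigma_j).
\]
This is the largest factor by which $T$ expands volume on a subspace of any dimension. In particular, $\Lambda\geq1$, $\Lambda(TT')\leq\Lambda(T)\Lambda(T')$ and $\Lambda(T^{\mathsf{T}})=\Lambda(T)$. The next theorem shows that separating nearby zeros forces a large distortion.

\begin{theorem}
\label{thm:distortion}
Let $p\in\Omega$, $q=p_D$ and $C=Z_p\setminus D$. Put $C_\ins=C\cap\mathbb{D}$ and $C_\out=\{1/c:c\in C,\ |c|>1\}$, and define $D_\ins$ and $D_\out$ likewise. Then
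\[
\log\Lambda(T_{p,q})+\log\Lambda(T_{q,p})\geq\max\{\mathcal{E}(C_\ins,D_\ins),\ \mathcal{E}(C_\out,D_\out)\}.
\]
\end{theorem}

\begin{proof}
Write $T=T_{p,q}$. When $p$ moves with velocity $f$, its zero $\alpha$ moves with velocity $-f(\alpha)/p'(\alpha)$. The same formula applies to $q$, which moves with velocity $Tf$. The zeros $c\in C$ remain common to $p$ and $q$, while the zeros $d\in D$ remain reflections of zeros of $q$. Consequently, there are constants $\mu_\alpha$, independent of $f$, such that
\[
f(c)=\mu_c\,(Tf)(c)\quad(c\in C),\qquad
f(d)=\mu_d\,\big((Tf)(d^{-\ast})\big)^\ast\quad(d\in D).
\]
Define $Rf\triangleq-iT^{-1}(iTf)$. Applying these identities to $T^{-1}(iTf)$ gives
\[
(Rf)(c)=f(c)\quad(c\in C),\qquad(Rf)(d)=-f(d)\quad(d\in D).
\]
Thus the transpose $R^{\mathsf{T}}$, taken with respect to $\mathrm{Re}\langle\cdot,\cdot\rangle$, is the identity on the complex span of $(\kappa_c)_{c\in C}$ and minus the identity on the complex span of $(\kappa_d)_{d\in D}$. Since multiplication by $i$ is an isometry,
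\[
\Lambda(R^{\mathsf{T}})\leq\Lambda(T)\Lambda(T^{-1}).
\]

Consider the complex spans that belong to $C_\ins$ and $D_\ins$; if either set is empty, then $\mathcal{E}(C_\ins,D_\ins)=0$ and no argument is needed. The vectors $(\kappa_\alpha)_{\alpha\in Z_p}$ are linearly independent, as they form a Vandermonde system. By the singular value decomposition, the two spans have orthonormal bases $(e_j)$ and $(e_j')$ with $\langle e_j,e_k'\rangle=0$ for $j\neq k$ and $\langle e_j,e_j'\rangle=\cos\theta_j$, where $0<\theta_j\leq\pi/2$ for $j\leq\min(|C_\ins|,|D_\ins|)$.

The vectors $e_j-e_j'$ are orthogonal, with norms $2\sin(\theta_j/2)$. The vectors $e_j+e_j'$ are also orthogonal, with norms $2\cos(\theta_j/2)$. Moreover, $R^{\mathsf{T}}$ maps $\mu(e_j-e_j')$ to $\mu(e_j+e_j')$ for every $\mu\in\mathbb{C}$. Comparing real volumes and using Theorem~\ref{thm:gram}, we get
\[
\Lambda(R^{\mathsf{T}})\geq\prod_j\cot^2\frac{\theta_j}{2}\geq\prod_j\frac{1}{\sin^2\theta_j}
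=\frac{G(C_\ins)G(D_\ins)}{G(C_\ins\cup D_\ins)}\geq2^{\mathcal{E}(C_\ins,D_\ins)}.
\]
The same argument applies to the zeros outside the disk. Indeed, reversing the order of the coefficients is a unitary map that sends $\kappa_\alpha$ to a nonzero multiple of $\kappa_{1/\alpha}$, so it preserves the ratio of Gram determinants.
\end{proof}

On the other hand, the distortion cannot be large on average. The proof uses the familiar method of bounding the volume of an algebraic set through its coordinate projections; see, {\it e.g.,}~\cite{yomdin}. It relies on Milnor's theorem~\cite{milnor}, by which a subset of $\mathbb{R}^k$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components.

\begin{theorem}
\label{thm:volume}
If $U$ and $U'$ are axis-parallel cubes of side $\sigma$ in $\mathbb{R}^{2n}$, then
\[
\int_{U\cap\Omega}\ \sum_{q\in U':\ q\text{ is a mate of }p}\Lambda(T_{p,q})\dd p\leq(12\sigma)^{2n}.
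\]
\end{theorem}

\begin{proof}
Let $\mathcal{W}\subset\mathbb{R}^{4n}$ consist of the pairs $(p,q)$ with $|p|^2=|q|^2$ on $\mathbb{T}$ and $\mathrm{Im}(q_Np_N^\ast)=0$. It is defined by quadratic equations. Near a pair of mates, it coincides with the graph of the local diffeomorphism described above.

For a set $\mathcal{I}$ of $2n$ of the $4n$ coordinates, let $J_{\mathcal{I}}(p,q)$ be the Jacobian determinant, with respect to $p$, of the projection of this graph onto those coordinates. By the Cauchy--Binet formula,
\[
\Lambda(T_{p,q})\leq\sqrt{\det(\mathrm{Id}+T_{p,q}^{\mathsf{T}}T_{p,q})}
=\Big(\sum_{\mathcal{I}}J_{\mathcal{I}}^2\Big)^{1/2}\leq\sum_{\mathcal{I}}|J_{\mathcal{I}}|.
\]
A pair of mates with $J_{\mathcal{I}}\neq0$ is an isolated point of the slice of $\mathcal{W}$ obtained by fixing the coordinates in $\mathcal{I}$. By Milnor's theorem, each slice has at most $2\cdot3^{2n-1}<9^n$ isolated points. The projection of $U\times U'$ has volume $\sigma^{2n}$, so the change-of-variables formula with multiplicities bounds the contribution of $|J_{\mathcal{I}}|$ by $9^n\sigma^{2n}$. There are at most $16^n$ sets $\mathcal{I}$, and $16\cdot9=12^2$.
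\end{proof}

\section{Capacity Relative to Coherent Detection}
\label{sec:capacity}

We now bound the conditional entropy in (\ref{eq:split}). Partition $\mathbb{R}^{2n}$ into a grid of cubes of side $\sigma$, and let $[p]_\sigma$ be the cube that contains $p$. For a random $p$ with a density, define
\[
\Delta_\sigma(p)\triangleq2H([p]_\sigma)-h(p)+2n\log(12\sigma),
\]
provided that both entropies are finite. This quantity is $O(n)$ when the cube takes $O(n)$ bits to describe and $p$ is well spread within it. Also let
\[
\nu_\delta(p)\triangleq\E\,\#\{\alpha\in Z_p:e^{-\delta}<|\alpha|<e^{\delta}\}.
\]
The following theorem takes the place of the counting bound of~\cite{mecozzi,tk}.

\begin{theorem}
\label{thm:entropy}
There is an absolute constant $c_0$ with the following property. Let $m\geq1$, and suppose that $\bm{y}_m$ has a density and that $\Delta=\Delta_\sigma(\bm{y}_m)$ is defined. Then $\Delta\geq0$ and, for $0<\delta\leq1$,
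\[
H(\bm{y}_m\mid\bm{s}_m,\phi_m)\leq\nu_\delta(\bm{y}_m)+\frac{2c_0}{\delta}
+2m\,\eta\left(\frac{1}{m}\sqrt{\frac{c_0\Delta}{\delta}}\right).
\]
\end{theorem}

\begin{proof}
Let $p=\bm{y}_m$, and let $q$ be a conditionally independent copy of $p$ given $(\bm{s}_m,\phi_m)$. The pair $(p,q)$ is exchangeable. Almost surely $q=p_D$ for a unique $D\subseteq Z_p$, and
\[
H(\bm{y}_m\mid\bm{s}_m,\phi_m)=H(D\mid p).
\]

Let $f$ be the density of $p$, and let $\mu(U)=\Pr(p\in U)$. Bounding the conditional probability of each mate by $1$ and using Theorem~\ref{thm:volume}, we obtain
\[
\E\left[\frac{\Lambda(T_{p,q})\,\mu([p]_\sigma)\,\mu([q]_\sigma)}{f(p)}\right]
\leq\sum_{U,U'}\mu(U)\mu(U')(12\sigma)^{2n}=(12\sigma)^{2n},
\]
where the sum is over pairs of grid cubes. Jensen's inequality gives $0\leq\E\log\Lambda(T_{p,q})\leq\Delta$. By exchangeability the same holds for $T_{q,p}$, so Theorem~\ref{thm:distortion} yields
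\begin{equation}
\E\,\mathcal{E}(C_\ins,D_\ins)\leq2\Delta,\qquad\E\,\mathcal{E}(C_\out,D_\out)\leq2\Delta.
\label{eq:energy}
\end{equation}

Next, for each $j\geq0$, cut the ring $\{z:2^{-j-1}<1-|z|\leq2^{-j}\}$ into $O(2^j)$ cells of diameter at most $2^{-j-2}$. Since $|1-\alpha^\ast\beta|\geq1-|\alpha|$, any two points of one cell satisfy $|B_\alpha(\beta)|\leq1/2$. Only rings with $2^{-j}\geq1-e^{-\delta}\geq\delta/2$ meet the disk $|z|\leq e^{-\delta}$. This disk is therefore covered by $K\leq c_0/\delta$ cells.

For the $k$th cell, count its points of $C_\ins$ and of $D_\ins$ that lie in this disk, and let $t_k$ be the smaller count. The cell contributes at least $t_k^2$ terms to $\mathcal{E}(C_\ins,D_\ins)$, each at least $2$. By (\ref{eq:energy}) and the Cauchy--Schwarz inequality,
\[
\E\sum_kt_k^2\leq\Delta,\qquad\E\sum_kt_k\leq\sqrt{K\Delta}.
\]
The same bounds hold for $C_\out$ and $D_\out$.

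Given $p$, we can now describe $D$ in three parts. First, for each zero with $e^{-\delta}<|\alpha|<e^\delta$, we state whether it belongs to $D$. This has conditional entropy at most $\nu_\delta(p)$. Second, for each of the $K$ inner and $K$ outer cells, we state whether a majority of its remaining zeros belong to $D$. This takes $2K$ bits. Third, we give the set of remaining zeros that disagree with the bit of their cell. This is a subset of an $N$-element set, with mean size at most $2\sqrt{K\Delta}$. By subadditivity of entropy and concavity of $\eta$, its conditional entropy is at most $N\eta(2\sqrt{K\Delta}/N)$. Adding the three parts proves the theorem.
\end{proof}

The next theorem is where time limitation enters: the $\bm{y}_m$ are truncations of a single waveform of finite energy, and this keeps their zeros away from the circle. For independent coefficients with a regularly varying profile, much finer information about the zeros is given in~\cite{kkm}. Counting zeros through differences of Jensen integrals, as we do, is a standard device; see, {\it e.g.,}~\cite{yakir}.

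\begin{theorem}
\label{thm:zeros}
Suppose that $\bm{y}_m$ has a density and that, for each $t$, the complex random variable $y(t;m)$ has a density bounded by $\beta$. Then, for $\delta>0$,
\[
\nu_\delta(\bm{y}_m)\leq\frac{2\sqrt{1+2\pi\beta}}{\delta}
\Big(\sum_{|k|\leq m}\big(e^{2\delta|k|}-1\big)^2\,\E|b_k|^2\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $y_\rho(t)=\sum_{|k|\leq m}b_ke^{k\rho}e^{i2\pi kt}$, so that $y_0(t)=y(t;m)$. By Jensen's formula, almost surely,
\[
\mathcal{J}(\rho)\triangleq\int_0^1\ln|y_\rho(t)|\dd t=\ln|b_m|-m\rho+\sum_\alpha\max(\rho,\ln|\alpha|),
\]
where $\alpha$ runs over the zeros of $\bm{y}_m$. Hence
\[
\mathcal{J}(2\delta)+\mathcal{J}(-2\delta)-2\mathcal{J}(0)=\sum_\alpha\max\big(0,\,2\delta-\big|\ln|\alpha|\big|\big),
\]
and the mean of this expression is at least $\delta\nu_\delta(\bm{y}_m)$. On the other hand, $\ln(1+u)\leq\sqrt{u}$ for $u\geq0$, so
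\[
\E[\mathcal{J}(\rho)-\mathcal{J}(0)]\leq\E\int_0^1\sqrt{\frac{|y_\rho-y_0|}{|y_0|}}\dd t
\leq\big(\E\|y_\rho-y_0\|^2\big)^{1/4}\Big(\E\int_0^1\frac{\mathrm{d}t}{|y_0|}\Big)^{1/2}.
\]
The density bound gives $\E|y_0(t)|^{-1}\leq1+2\pi\beta$. Take $\rho=\pm2\delta$ and apply Parseval's identity.
\end{proof}

These two theorems give a criterion that requires neither additive nor Gaussian noise.

\begin{theorem}
\label{thm:general}
Let $\E\|y\|^2<\infty$, and let the variables $y(t;m)$ have densities bounded uniformly in $t$ and $m$. Suppose that, along some sequence $m\rightarrow\infty$, we have $\Pi_m=o(m)$, the vector $\bm{y}_m$ has a density, and $\Delta_{\sigma_m}(\bm{y}_m)=O(m)$ for some $\sigma_m>0$. Then, along that sequence,
\[
I_m^\sld\leq I_m^\coh\leq I_m^\sld+o(1).
\]
\end{theorem}

\begin{proof}
Fix $r>0$ and take $\delta=r/m$. For $|k|\leq m$, the factors $(e^{2r|k|/m}-1)^2$ are at most $e^{4r}$, and for each fixed $k$ they tend to zero. Since $\sum_k\E|b_k|^2<\infty$, Theorem~\ref{thm:zeros} and dominated convergence give $\nu_\delta(\bm{y}_m)=o(m)$. If $\Delta_{\sigma_m}(\bm{y}_m)\leq\Gamma m$, then Theorem~\ref{thm:entropy} gives
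\begin{equation}
\frac{H(\bm{y}_m\mid\bm{s}_m,\phi_m)}{n}\leq\frac{\nu_{r/m}(\bm{y}_m)}{n}+\frac{c_0}{r}+\eta\left(\sqrt{\frac{c_0\Gamma}{r}}\right)
\label{eq:finite}
\end{equation}
for $m\geq r$. Let $m\rightarrow\infty$, then let $r\rightarrow\infty$, and use (\ref{eq:split}).
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $y=u+w$, where $\E\|u\|^2<\infty$ and $w$ is a regular Gaussian noise independent of $(x,u)$. Suppose that either
\begin{enumerate}
\item[(a)] $\bm{u}_m$ is a function of $\bm{x}_m$ for each $m$, as is the case when $u=x$; or
\item[(b)] $I(\bm{u}_m;\bm{y}_m)=O(m)$, with no restriction on how $u$ depends on $x$.
\end{enumerate}
Then $I(x;s)=I(x;y)$ in $[0,\infty]$. Moreover, if one of $I_m^\sld$ and $I_m^\coh$ converges along a subsequence, then the other has the same limit along it. If the hypotheses hold for all admissible inputs, then $C_\sld=C_\coh$.
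\end{theorem}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:general}. A Gaussian element of $\mathcal{L}^2[0,1)$ has finite mean energy, so $\E\|y\|^2<\infty$. By conditioning on $u$, we see that $\bm{y}_m$ has a density and, by (\ref{eq:r1}), that the density of $y(t;m)$ is at most $1/(\pi v)$.

To bound $\Pi_m$, we first bound $\lambda_m$ from below. Let $d_m=n^{-1}\log\det\Sigma_m$, so that $\log\lambda_m\geq d_m-\log A$ by (\ref{eq:r2}). The Schur complement of $\Sigma_{m-1}$ in $\Sigma_m$ is a $2\times2$ matrix whose eigenvalues are at least $\lambda_m$. Therefore
\[
nd_m\geq(n-2)d_{m-1}+2(d_m-\log A),\qquad\text{or}\qquad d_m\geq d_{m-1}-\frac{2\log A}{2m-1}.
\]
Summing shows that $\log(1/\lambda_m)\leq O(\log m)$. Now $e^{i\Theta}\bm{w}_m$ has the law of $\bm{w}_m$ and is independent of $(\Theta,x,u)$. Given $(x,u)$, the channel from $e^{i\Theta}$ to $e^{i\Theta}\bm{y}_m$ is thus equivalent to a scalar Gaussian channel with signal-to-noise ratio $\bm{u}_m^{\mathsf{H}}\Sigma_m^{-1}\bm{u}_m$. It follows that
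\begin{equation}
\Pi_m\leq I(\Theta;e^{i\Theta}\bm{y}_m\mid x,u)\leq\log\left(1+\frac{\E\|u\|^2}{\lambda_m}\right)=O(\log m).
\label{eq:phase}
\end{equation}

To bound $\Delta_\sigma$, take $\sigma^2=\lambda_m$. Let $\tilde{\bm{y}}$ be drawn uniformly from the cube $[\bm{y}_m]_\sigma$. Then $\tilde{\bm{y}}-\bm{u}_m=\bm{w}_m+\bm{e}$ with $\|\bm{e}\|^2\leq2n\sigma^2$, so
\[
\E\big[(\bm{w}_m+\bm{e})^{\mathsf{H}}\Sigma_m^{-1}(\bm{w}_m+\bm{e})\big]\leq2n+4n=6n.
\]
Differential entropy is at most the cross-entropy with respect to the Gaussian density of mean $\bm{u}_m$ and covariance $\Sigma_m$. Hence
\[
H([\bm{y}_m]_\sigma\mid\bm{u}_m)+2n\log\sigma=h(\tilde{\bm{y}}\mid\bm{u}_m)
\leq\log\det(\pi\Sigma_m)+6n\log e\leq n\log(\pi e^6A\sigma^2).
\]
Consequently,
\[
H([\bm{y}_m]_\sigma)\leq I(\bm{u}_m;\bm{y}_m)+n\log(\pi e^6A).
\]
We also have
\[
h(\bm{y}_m)=I(\bm{u}_m;\bm{y}_m)+\log\det(\pi e\Sigma_m)\geq I(\bm{u}_m;\bm{y}_m)+n\log(\pi e\sigma^2).
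\]
All these quantities are finite, and so
\begin{equation}
\Delta_\sigma(\bm{y}_m)\leq I(\bm{u}_m;\bm{y}_m)+n\log(144\pi e^{11}A^2).
\label{eq:delta}
\end{equation}

Take a subsequence along which $I_m^\sld$ converges in $[0,\infty]$. If the limit is infinite, then $I_m^\coh\rightarrow\infty$ too. Otherwise, $I_m^\coh$ is bounded along the subsequence, by (\ref{eq:onebit}) and (\ref{eq:phase}). In case (a) we have $I(\bm{u}_m;\bm{y}_m)=nI_m^\coh$, so in both cases the right side of (\ref{eq:delta}) is $O(m)$. By Theorem~\ref{thm:general}, $I_m^\coh$ has the same limit as $I_m^\sld$. All the assertions now follow from the compactness of $[0,\infty]$.
\end{proof}

Condition (b) holds whenever the signal-to-noise ratio per dimension, $n^{-1}\E[\bm{u}_m^{\mathsf{H}}\Sigma_m^{-1}\bm{u}_m]$, is bounded by some constant $\mathsf{snr}$, since then $I(\bm{u}_m;\bm{y}_m)\leq n\log(1+\mathsf{snr})$.

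It remains to treat stationary noise, whose Fourier coefficients on $[0,1)$ are in general correlated.

\begin{theorem}
\label{thm:stationary}
Let $w$ be the restriction to $[0,1)$ of a stationary circularly symmetric Gaussian process with spectral density $W$. If $c_1\leq(1+|f|)^\gamma W(f)\leq c_2$ for all $f\in\mathbb{R}$, where $\gamma>1$ and $c_1,c_2>0$, then $w$ is regular.
\end{theorem}

\begin{proof}
Let $g$ be a trigonometric polynomial of degree at most $m$ on $[0,1)$, extended by zero, and let $\hat{g}$ be its Fourier transform. The quadratic form of $\Sigma_m$ is
\[
\E\Big|\int_0^1wg^\ast\dd t\Big|^2=\int_{\mathbb{R}}W|\hat{g}|^2\dd f.
\]

Let $\|g\|=1$. For $|f|>m$ we have $|\hat{g}(f)|\leq\sqrt{n}/(\pi(|f|-m))$. The energy of $\hat{g}$ in $|f|>m+n$ is therefore at most $2/\pi^2<1/2$, which gives $\lambda_m\geq\frac{1}{2}c_1(2n)^{-\gamma}$.

If, in addition, $g$ is orthogonal to $1,t,\ldots,t^{j-1}$, then Taylor's theorem gives $|\hat{g}(f)|\leq(2\pi|f|)^j/j!$. This is at most $2^{-j}$ for $|f|\leq j/(4\pi e)$. By the min-max principle, the $(j+1)$st largest eigenvalue of $\Sigma_m$ is at most
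\[
4^{-j}\int_{\mathbb{R}}W\dd f+c_2\left(\frac{4\pi e}{j}\right)^{\gamma}.
\]
The largest eigenvalue is at most $c_2$. Thus the $j$th largest is at most $c_3j^{-\gamma}$, with $c_3$ independent of $j$ and $m$. Hence $\det\Sigma_m\leq c_3^n(n!)^{-\gamma}\leq(c_3e^\gamma n^{-\gamma})^n$, which proves (\ref{eq:r2}).

Finally, $w(t;m)=\int_0^1wg^\ast$, where $g$ is a shifted Dirichlet kernel with $\int_0^1g=1$. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[0,1]$. Then
\[
1=\Big|\int_{\mathbb{R}}\hat{g}\hat{\chi}^\ast\dd f\Big|^2\leq\E|w(t;m)|^2\int_{\mathbb{R}}\frac{|\hat{\chi}|^2}{W}\dd f.
\]
The last integral is finite, which proves (\ref{eq:r1}).
\end{proof}

\begin{corollary}
\label{cor:capacity}
Let $y=x+w$, where $w$ is independent of $x$.
\begin{enumerate}
\item[(i)] If $w$ is as in Theorem~\ref{thm:stationary}, then $C_\sld=C_\coh$ for every family of inputs of finite mean energy.
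\item[(ii)] If $w$ has independent circularly symmetric Gaussian Fourier coefficients with variances $v_k=(1+|k|)^{-\gamma}$, $\gamma>1$, and the input constraint is $\E|a_k|^2\leq\mathsf{snr}\cdot v_k$ for all $k$, then
\[
C_\sld=\log(1+\mathsf{snr}).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both noises are regular, so Theorem~\ref{thm:main}(a) applies. In (ii), $I_m^\coh\leq\log(1+\mathsf{snr})$, with equality for independent circularly symmetric Gaussian $a_k$ that meet the constraint.
\end{proof}

For comparison, the lower bound in (\ref{eq:old}) gives no positive rate in (ii) when $\mathsf{snr}\leq1$.

\section{Channels with a Capacity Loss}
\label{sec:loss}

For a single value of $m$, it is easy to hide information in reflections. A time-limited channel, however, must hide it in all the truncations of one waveform at once. We achieve this by placing successive blocks of coefficients on widely separated scales.

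Write $z=e^{i2\pi t}$. For $F=\sum_{|k|\leq M}F_kz^k$, $P=1+\sum_{j=1}^LP^{(j)}z^j$, $Q=1+\sum_{j=1}^LQ^{(j)}z^j$ and $\epsilon>0$, define two operations, \emph{appending} and \emph{multiplying}:
\begin{align*}
\mathsf{A}_\epsilon(F,P,Q)&\triangleq F(z)+\sum_{j=1}^L\epsilon^j\big(F_MP^{(j)}z^{M+j}+F_{-M}(Q^{(j)})^\ast z^{-M-j}\big),\\
\mathsf{M}_\epsilon(F,P,Q)&\triangleq F(z)\,P(\epsilon z)\,Q(\epsilon z)^\ast.
\end{align*}
Appending preserves the coefficients of $F$. After multiplying, the magnitude depends on $P$ and $Q$ only through $PQ$. Both operations give the same coefficients at the extreme indices $\pm(M+L)$.

Fix block lengths $L_\ell\geq1$, and put $M_0=0$ and $M_\ell=L_1+\cdots+L_\ell$. The input acts through symbols $\xi_1,\xi_2,\ldots$ from finite alphabets, and $\mathcal{X}_\ell$ denotes the alphabet of $\xi^\ell=(\xi_1,\ldots,\xi_\ell)$. Let $b_0$ have a density and be independent of the input, and set $g_0=b_0$ and $g_0'=b_0^\ast$.

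At step $\ell$, the channel draws polynomials $P_\ell$ and $Q_\ell$ of degree $L_\ell$ with constant term $1$. Given the input and the past, their other coefficients have a joint density that depends only on $(\ell,\xi_\ell,g_{\ell-1},g_{\ell-1}')$. The states $g_\ell$ and $g_\ell'$ are $g_{\ell-1}$ and $g_{\ell-1}'$ times the leading coefficients of $P_\ell$ and $Q_\ell$, respectively. The output is defined by
\[
y(\cdot\,;M_\ell)=\mathsf{A}_{\epsilon_\ell}\big(y(\cdot\,;M_{\ell-1}),P_\ell,Q_\ell\big).
\]
With $\rho_\ell=\prod_{j\leq\ell}\epsilon_j^{L_j}$, we have $b_{M_\ell}=\rho_\ell g_\ell$ and $b_{-M_\ell}^\ast=\rho_\ell g_\ell'$.

We will use a standard coupling bound. If two channels with a finite input alphabet $\mathcal{X}$ are within total variation distance $\tau$ for every input, then their mutual informations differ by at most
\begin{equation}
1+\tau\log|\mathcal{X}|.
\label{eq:coupling}
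\end{equation}
To see this, couple the outputs so that they differ with probability at most $\tau$. Reveal whether they differ and, if they do, reveal the input.

\begin{theorem}
\label{thm:blocks}
The numbers $\epsilon_\ell\in(0,1/2]$ can be chosen so that, for every input distribution, $\sum_k|b_k|<\infty$ almost surely and
\[
I(\bm{x}_m;\bm{s}_m)\leq I(\xi^\ell;V_{r,\ell})+1+2^{-r}\log|\mathcal{X}_\ell|
\]
whenever $r<\ell$ and $M_{\ell-1}<m\leq M_\ell$. Here
\[
V_{r,\ell}\triangleq\big(\bm{y}_{M_r},\ (P_jQ_j)_{r<j<\ell},\ P_\ell,\ Q_\ell\big).
\]
\end{theorem}

\begin{proof}
The coefficient of $z^k$ in $\mathsf{M}_\epsilon(F,P,Q)$ is $F_k+O(\epsilon)$ for $|k|\leq M$. For $1\leq j\leq L$, the coefficients of $z^{M+j}$ and $z^{-M-j}$ are
\[
\epsilon^j\big(F_MP^{(j)}+O(\epsilon)\big)\qquad\text{and}\qquad\epsilon^j\big(F_{-M}(Q^{(j)})^\ast+O(\epsilon)\big).
\]
Each $O(\epsilon)$ is $\epsilon$ times a polynomial in $\epsilon$, the coefficients and their conjugates. On the open set $\{F_MF_{-M}\neq0\}$, the map $\mathsf{A}_\epsilon$ is injective, and $\mathsf{A}_\epsilon^{-1}\circ\mathsf{M}_\epsilon$ tends to the identity in $C^1$ on compact subsets as $\epsilon\rightarrow0$. The image of any probability density under these maps therefore converges to that density in total variation. For a uniform density on a closed cube this follows by a change of variables, and the general case follows by approximation in $\mathcal{L}^1$. Thus, if $(F,P,Q)$ has a density, the distance between the laws of $\mathsf{A}_\epsilon(F,P,Q)$ and $\mathsf{M}_\epsilon(F,P,Q)$ tends to zero.

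Choose the $\epsilon_\ell$ in turn so that this distance is at most $2^{-\ell}$ for $(y(\cdot\,;M_{\ell-1}),P_\ell,Q_\ell)$, for every value of $\xi^\ell$, and for every truncation of $P_\ell$ and $Q_\ell$ to a common degree. These are finitely many conditions. Require also that, for every $\xi^\ell$, the magnitudes of the new coefficients sum to more than $2^{-\ell}$ with probability at most $2^{-\ell}$. The Borel--Cantelli lemma then gives $\sum_k|b_k|<\infty$.

Now fix the symbols and $m\in(M_{\ell-1},M_\ell]$, and truncate the pair $(P_\ell,Q_\ell)$ to degree $m-M_{\ell-1}$. Let $\hat{y}_j$ be the waveform obtained by appending in steps $1,\ldots,j$ and multiplying in steps $j+1,\ldots,\ell$. Then $\hat{y}_\ell=y(\cdot\,;m)$. After either operation, the states can be read from the extreme coefficients. Hence $\hat{y}_{j-1}$ and $\hat{y}_j$ result from passing the two versions of step $j$ through the same Markov kernel, and their laws are within $2^{-j}$. So the laws of $\hat{y}_r$ and $y(\cdot\,;m)$ are within $2^{-r}$. Since $|\hat{y}_r|^2$ is a function of $V_{r,\ell}$ and $I(\bm{x}_m;\bm{s}_m)\leq I(\xi^\ell;\bm{s}_m)$, the result follows from (\ref{eq:coupling}).
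\end{proof}

The first application shows that reflections alone can cost the full bit in (\ref{eq:old}).

\begin{theorem}
\label{thm:sharp}
There is a channel with unconstrained input and continuous output waveforms for which $\Pi_m=0$ for all inputs and all $m$, while $C_\coh=1$ and $C_\sld=0$.
\end{theorem}

\begin{proof}
Take $L_\ell=\ell$. Partition $\mathbb{C}$ into $\binom{2\ell}{\ell}$ equal sectors, labelled by the $\ell$-element subsets of $\{1,\ldots,2\ell\}$, and let $\xi_\ell$ be the label of the sector that contains $a_\ell$. Let $b_0$ be a standard circularly symmetric Gaussian variable. Independently, draw $\alpha_{\ell,j}$ uniformly from the disk $|\alpha-j|<1/2$ for $1\leq j\leq2\ell$, and set
\[
P_\ell(z)=\prod_{j\in\xi_\ell}(1-\alpha_{\ell,j}z),\qquad Q_\ell(z)=\prod_{j\notin\xi_\ell}(1-\alpha_{\ell,j}z).
\]
The map from distinct $\alpha_{\ell,j}$ to the coefficients is a local diffeomorphism, so the pair has a density. Choose the $\epsilon_\ell$ by Theorem~\ref{thm:blocks}. Given $x$, the output is $b_0$ times a waveform independent of $b_0$, so $\Pi_m=0$.

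Let $M_{\ell-1}<m\leq M_\ell$, so that $\ell=O(\sqrt{m})$. The vector $\bm{y}_m$ determines $P_1,\ldots,P_{\ell-1}$, and hence $\xi^{\ell-1}$, and it depends on the input only through $\xi^\ell$. Thus $I(\bm{x}_m;\bm{y}_m)\leq\log|\mathcal{X}_\ell|$ for every input. If the $a_k$ have magnitudes $2^{-|k|}$ and independent uniform phases, then $I(\bm{x}_m;\bm{y}_m)\geq\log|\mathcal{X}_{\ell-1}|$. Since $\log\binom{2j}{j}=2j-O(\log(j+1))$, both bounds equal $2m+o(m)$. Hence $C_\coh=1$.

The product $P_jQ_j$ does not depend on $\xi_j$, so the law of $V_{r,\ell}$ depends only on $(\xi^r,\xi_\ell)$. Therefore $I(\xi^\ell;V_{r,\ell})\leq2M_r+2\ell=o(m)$ for fixed $r$. Theorem~\ref{thm:blocks} gives $\limsup_mI_m^\sld\leq2^{-r}$ for every $r$, so $C_\sld=0$.
\end{proof}

The second application shows that condition (\ref{eq:r2}) cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:gaussianloss}
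There are a circularly symmetric Gaussian noise $w$ satisfying (\ref{eq:r1}) and a set of input waveforms of bounded energy such that the channel $y=x+w$, with $w$ independent of $x$ and $x$ confined to that set, has $C_\coh>0$ and $C_\sld=0$.
\end{theorem}

\begin{proof}
Take $L_\ell=2$ and $\xi_\ell\in\{-1,1\}$. Let $b_0$ and $\zeta_\ell,\zeta_\ell',\omega_\ell,\omega_\ell'$, $\ell\geq1$, be independent standard circularly symmetric Gaussian variables. For $\ell\geq1$, put $S_\ell=(\zeta_1+\cdots+\zeta_\ell)/\ell$ and $g_\ell=1+S_\ell$, and define $S_\ell'$ and $g_\ell'$ likewise. Let
\[
P_\ell(z)=1+\frac{(\xi_\ell+\omega_\ell)z+g_\ell z^2}{g_{\ell-1}},\qquad
Q_\ell(z)=1+\frac{(-\xi_\ell+\omega_\ell')z+g_\ell'z^2}{g_{\ell-1}'}.
\]
These pairs are of the form required above, and we choose the $\epsilon_\ell$ by Theorem~\ref{thm:blocks}. The output coefficients are
\begin{align*}
b_{2\ell-1}&=\rho_{\ell-1}\epsilon_\ell(\xi_\ell+\omega_\ell),&b_{2\ell}&=\rho_\ell(1+S_\ell),\\
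b_{1-2\ell}^\ast&=\rho_{\ell-1}\epsilon_\ell(-\xi_\ell+\omega_\ell'),&b_{-2\ell}^\ast&=\rho_\ell(1+S_\ell').
\end{align*}
Thus $y=x+w$, where $x$ is the waveform obtained by setting all the Gaussian variables to zero in these formulas and in $b_0$. These waveforms form the input set. The noise $w$ is Gaussian, circularly symmetric and independent of $x$. It satisfies (\ref{eq:r1}) because $b_0$ is independent of its other coefficients. Independent equiprobable symbols give $C_\coh\geq\frac{1}{4}I(\xi_1;\xi_1+\omega_1)>0$.

For $j\geq2$, the coefficients of $P_j$ satisfy
\[
P_j^{(1)}=\frac{\xi_j+\omega_j}{1+S_{j-1}},\qquad j\big(P_j^{(2)}-1\big)=\frac{\zeta_j-S_{j-1}}{1+S_{j-1}},
\]
and similarly for $Q_j$. Given the past and the symbols, these are independent Gaussian variables. Call the law of $(P_j,Q_j)$ obtained for $S_{j-1}=S_{j-1}'=0$ the \emph{reference law}. Under it, changing the sign of $\xi_j$ interchanges the laws of $P_j$ and $Q_j$, so the law of $P_jQ_j$ does not depend on $\xi_j$. The divergence of the true conditional law from the reference law is a smooth non-negative function of $(S_{j-1},S_{j-1}')$ on $|S_{j-1}|,|S_{j-1}'|\leq1/2$. This function does not depend on $j$ and vanishes at the origin, so it is at most $c(|S_{j-1}|^2+|S_{j-1}'|^2)$ there, for some constant $c$.

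Fix $r\geq1$ and modify the process as follows: from the first $j>r$ with $\max(|S_{j-1}|,|S_{j-1}'|)>1/2$ onward, draw all pairs independently from their reference laws. This changes the law of the process by at most
\[
\tau_r\triangleq\Pr\Big(\sup_{j\geq r}\max(|S_j|,|S_j'|)>\tfrac{1}{2}\Big)
\]
in total variation, and $\tau_r\rightarrow0$ by the strong law of large numbers.

Compare the modified process with the one that uses the reference laws at all steps $j>r$. By the chain rule, their divergence up to step $\ell$ is at most $\sum_{j=r+1}^{\ell}2c/(j-1)=O(\log\ell)$ for all symbol sequences. In the latter process, the law of $V_{r,\ell}$ depends only on $(\xi^r,\xi_\ell)$. Hence, in the modified process, $I(\xi^\ell;V_{r,\ell}\mid\xi^r,\xi_\ell)=O(\log\ell)$. Returning to the original process by (\ref{eq:coupling}), we find
\[
I(\xi^\ell;V_{r,\ell})\leq r+2+O(\log\ell)+\tau_r\ell.
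\]
Theorem~\ref{thm:blocks} now gives $\limsup_mI_m^\sld\leq(\tau_r+2^{-r})/4$ for every input. Letting $r\rightarrow\infty$ proves that $C_\sld=0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} holds input by input, so it applies to finite constellations as well as to capacity-achieving distributions. This matters in the present normalization, where an energy constraint alone may leave both capacities infinite. Finite values arise, for example, under a spectral mask as in Corollary~\ref{cor:capacity}, or when each coefficient is drawn from an alphabet of bounded size.

The proof also gives a rate of convergence. In Theorem~\ref{thm:main}, suppose that $I(\bm{u}_m;\bm{y}_m)=O(m)$ and that $\sum_k|k|^{2\vartheta}\E|b_k|^2<\infty$ for some $0<\vartheta\leq1$. Since $(e^{2r|k|/m}-1)^2\leq e^{4r}(|k|/m)^{2\vartheta}$ for $|k|\leq m$, Theorem~\ref{thm:zeros} with $r=(\vartheta/4)\ln m$ gives $\nu_{r/m}(\bm{y}_m)=O(m^{1-\vartheta/4})$. By (\ref{eq:split}), (\ref{eq:finite}) and (\ref{eq:phase}),
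\[
I_m^\coh-I_m^\sld=O\left(\frac{\log\log m}{\sqrt{\log m}}\right).
\]
We do not claim that this rate is optimal.

Like (\ref{eq:old}), our results concern a receiver that truncates the Fourier series before squaring and observes the intensity exactly. They say nothing about squaring before truncation or about noise added after detection. Nor do they give a zero gap for the bandlimited white-noise channel of~\cite{mecozzi}. There the energy is spread over the whole band, so the dominated-convergence step in Theorem~\ref{thm:general} is unavailable, although Theorem~\ref{thm:entropy} remains valid. Finally, regular noises have eigenvalues that decay at most polynomially, while the noise of Theorem~\ref{thm:gaussianloss} has coefficients that decay at least exponentially. We have not determined what happens between these two regimes.

\begin{thebibliography}{99}

\bibitem{walther}
A.~Walther, ``The question of phase retrieval in optics,'' \emph{Optica Acta}, vol.~10, no.~1, pp.~41--49, 1963.

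\bibitem{mecozzi}
A.~Mecozzi and M.~Shtaif, ``Information capacity of direct detection optical transmission systems,'' \emph{J. Lightwave Technol.}, vol.~36, no.~3, pp.~689--694, 2018.

\bibitem{tk}
A.~Tasbihi and F.~R. Kschischang, ``On the capacity of waveform channels under square-law detection of time-limited signals,'' arXiv:2001.08138, version of Jan. 2020.

\bibitem{tukey}
A.~Tasbihi and F.~R. Kschischang, ``Direct detection under Tukey signalling,'' arXiv:2105.12802, 2021.

\bibitem{plabst1}
D.~Plabst \emph{et al.}, ``Achievable rates for short-reach fiber-optic channels with direct detection,'' arXiv:2111.07865, 2021.

\bibitem{plabst2}
D.~Plabst, M.~Akrout, T.~Prinz, A.~Mezghani, and G.~Kramer, ``Information rates of approximate message passing for bandlimited direct-detection channels,'' arXiv:2508.01438, 2025.

\bibitem{kk}
A.~Mecozzi, C.~Antonelli, and M.~Shtaif, ``Kramers--Kronig coherent receiver,'' \emph{Optica}, vol.~3, pp.~1220--1227, 2016.

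\bibitem{oppenheim}
A.~V. Oppenheim and R.~W. Schafer, \emph{Discrete-Time Signal Processing}, 3rd~ed. Prentice Hall, 2010.

\bibitem{yomdin}
Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics, vol.~1834. Springer, 2004.

\bibitem{milnor}
J.~Milnor, ``On the Betti numbers of real varieties,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, pp.~275--280, 1964.

\bibitem{kkm}
Z.~Kabluchko, B.~Khoruzhenko, and A.~Marynych, ``On the distribution patterns of zeros for random polynomials with regularly varying coefficients,'' arXiv:2511.12302, 2025.

\bibitem{yakir}
O.~Yakir, ``Approximately half of the roots of a random Littlewood polynomial are inside the disk,'' \emph{Studia Math.}, vol.~261, 2021.

\end{thebibliography}
\end{document}
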